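# A Short Proof of BIC Consistency for Group SCAD under the Local Model

Claude

*Autonomous unpublished manuscript*

Variable selection in *receiver operating characteristic* (ROC) regression can be carried out by group SCAD. Wang (2013) showed that, when this method is tuned by BIC, it consistently selects the narrow model: it keeps the groups with fixed nonzero effects and discards those with effects of order $n^{-1/2}$. We give a short, self-contained proof. We assume a fixed number of covariates, an asymptotically nonsingular design, and i.i.d. errors of finite variance. The search over the tuning parameter may be unrestricted, or confined to any range containing a sequence that tends to zero more slowly than $n^{-1/2}$. The proof consists of two inequalities. It needs no oracle property, no submodel fits, and no separate analysis of underfitted and overfitted models, and it applies to any choice of stationary points of the objective.

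## 1. Introduction

The ROC curve describes how well a biomarker separates diseased from nondiseased subjects. When the marker depends on covariates, one may fit a regression in each population, and it is desirable that both regressions use the same covariates. Wang [1] achieved this by pairing the two coefficients of each covariate and applying the group SCAD [2, 3]. In that procedure, BIC first chooses a narrow model, which the focused information criterion (FIC, [4, 5]) then enlarges. The main theorem of [1] states that the first stage is consistent when the remaining effects are of order $n^{-1/2}$.

The closest earlier result is that of Wang, Li, and Tsai [6] for sparse models without groups; see [7–9] for extensions. The ungrouped local case is attributed in [1] to Wang and Fang [10]. The established argument has three parts. First, an oracle property is proved along a reference sequence of tuning parameters. Second, underfitted models are excluded through the limits of their residual variances. Third, overfitted models are excluded by bounding the differences between nested least squares fits.

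There are several other approaches to the first part. Kim, Choi, and Oh [11] identified the global SCAD minimizer with the oracle estimator, and Kim and Kwon [12] gave conditions under which that estimator is the only local minimizer. Huang, Breheny, and Ma [13] treated the group minimax concave penalty. Loh and Wainwright [14] handled all stationary points when the curvature of the loss dominates the concavity of the penalty. These results allow growing dimension, but they leave the two BIC comparisons to be made.

In fixed dimension, much less is needed. We show from the sign of the first-order condition that one point on the SCAD path fits at least as well as the limiting coefficient vector and has no more degrees of freedom. A single BIC inequality then bounds both the size and the estimation error of the selected fit, which determines its support. The only least squares fit involved is that of the full model. The probabilistic input is one second moment and the law of large numbers.

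Three ingredients are borrowed. Comparison with a reference tuning sequence comes from [6]. Obtaining exact zeros by comparing the score with the slope of the penalty at the origin comes from [2]. Multiplying a first-order condition by an estimation error is a standard device, used for concave penalties in [15], for example. Our contribution is to combine them so that the three-part argument becomes unnecessary.

Section 2 recalls the ROC problem. Section 3 states the conditions and the theorem, and Section 4 discusses the argument. Complete proofs are in the Supplement that follows it.

## 2. ROC Regression

Following [1], suppose that the responses in population $h\in\{\overline D,D\}$ satisfy

$$
y_{hi}=x_{hi}^T\beta_{h0}+u_{hi}^T\frac{\delta_h}{\sqrt{n_h}}+\sigma_h\varepsilon_{hi},\qquad i=1,\ldots,n_h, \tag{1}
$$

where the parameters are fixed, $\sigma_h>0$, and the errors are independent standard normal variables, independent of the covariates. The vectors $x_{hi}$ and $u_{hi}$ have $K$ and $L$ entries.

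Divide the responses and covariates in sample $h$ by $\sigma_h$, or by an estimate $\widehat\sigma_h$, and stack the samples with separate coefficients for each population. This gives one least squares problem with $n=n_{\overline D}+n_D$ observations. Its coefficients form $K+L$ groups of size two, one for each covariate. Selecting common covariates is therefore a grouped selection problem, which we now consider for arbitrary group sizes.

## 3. The BIC Selector for Group SCAD in the Local Model

The local model is

$$
Y=X\beta_0+U\frac{\delta}{\sqrt n}+\varepsilon,\qquad Z=(X,U). \tag{2}
$$

The $d$ columns of $Z$ form $M$ groups of sizes $d_1,\ldots,d_M\ge1$, and a subscript $m$ denotes the $m$th block of a vector. The matrix $X$ consists of the first $K$ groups. The narrow model is $\mathcal S_0=\{1,\ldots,K\}$, and its dimension is $p=d_1+\cdots+d_K$.

### 3.1. The Estimator and the Selector

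The group SCAD objective is

$$
Q_\lambda(\theta)=\frac1{2n}\|Y-Z\theta\|^2+\sum_{m=1}^M p_\lambda(\|\theta_m\|), \tag{3}
$$

where $p_\lambda(0)=0$ and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for a fixed $a>2$, such as $a=3.7$. Thus $0\le p'_\lambda\le\lambda$, with $p'_\lambda(t)=\lambda$ for $t\le\lambda$ and $p'_\lambda(t)=0$ for $t\ge a\lambda$.

Call $\theta$ *stationary* if its score $g=Z^T(Y-Z\theta)/n$ satisfies

$$
\|g_m\|\le\lambda\quad\text{for all }m,\qquad 
g_m=p'_\lambda(\|\theta_m\|)\frac{\theta_m}{\|\theta_m\|}\quad\text{if }\theta_m\ne0. \tag{4}
$$

Every local or global minimizer is stationary. At a nonzero block, (4) follows by differentiation. At a zero block, the one-sided derivative in a unit direction $v$ is $\lambda-g_m^Tv$, and this must be nonnegative for every $v$.

For each $\lambda$ in a search range $\Lambda_n\subseteq[0,\infty)$, let $\widehat\theta_\lambda$ be any stationary point. Put

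$$
\widehat{\mathcal S}_\lambda=\{m:\widehat\theta_{\lambda m}\ne0\},\qquad 
\mathrm{df}_\lambda=\sum_{m\in\widehat{\mathcal S}_\lambda}d_m,
$$

and select

$$
\widehat\lambda_B\in\operatorname*{argmin}_{\lambda\in\Lambda_n}
\left\{\log\frac{\|Y-Z\widehat\theta_\lambda\|^2}{n}+\frac{\mathrm{df}_\lambda\log n}{n}\right\}. \tag{5}
$$

All choices are taken to be measurable.

### 3.2. Consistency for the Narrow Model

We use the following conditions.

- **(C1)** The groups, $\beta_0$, and $\delta$ do not depend on $n$, and $\beta_{0m}\ne0$ for every $m\le K$.
- **(C2)** The errors are i.i.d., independent of $Z$, with mean zero and variance $\sigma^2\in(0,\infty)$.
- **(C3)** The matrix $G=Z^TZ/n$ is invertible with probability tending to one, and $\|G\|+\|G^{-1}\|=O_p(1)$ in operator norm.
- **(C4)** There are $\lambda_n\in\Lambda_n$, possibly random, with $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$ in probability.

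**Theorem 1** (Wang [1]). *In model (2), under (C1)–(C4),*

$$
\Pr\bigl(\widehat{\mathcal S}_{\widehat\lambda_B}=\mathcal S_0\bigr)\longrightarrow1\qquad\text{as }n\to\infty .
$$

*Remark 2.* The regularity conditions and proof in [1] are deferred to an online supplement that was not available to us, so we compare hypotheses with its main text. Condition (C1) expresses that $\mathcal S_0$ is the narrow model, and it includes the sparse case $\delta=0$. Condition (C2) weakens the assumption of normal errors. Condition (C3) holds whenever $G$ converges in probability to a positive definite matrix, which is the nonsingular information requirement of the FIC framework adopted in [1]. For the unrestricted search written in [1], (C4) is automatic: take $\lambda_n=n^{-1/4}$. It also holds for intervals $[0,\lambda_{\max}]$ with $\sqrt n\,\lambda_{\max}\to\infty$. We do not assume that $Q_\lambda$ is convex.

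**Corollary 3.** *In model (1), suppose that $n_D/n\to\pi\in(0,1)$, that the normalized Gram matrix of each sample converges in probability to a positive definite limit, and that $\widehat\sigma_h\to\sigma_h$ in probability. Suppose also that each of the first $K$ covariates has a nonzero coefficient in at least one population. Under (C4), the selector (5) applied to the stacked data chooses exactly these $K$ covariates with probability tending to one.*

## 4. Discussion

The local effects require no separate treatment. Their contribution $U\delta/\sqrt n$ to the response has length $O_p(1)$, as does the projection of the noise onto the columns of $Z$. Both are absorbed into one bound at the start of the proof, and $\delta$ does not appear again.

The oracle property at the reference value $\lambda_n$ is a by-product of the argument. Step 1 below shows that the estimate vanishes outside $\mathcal S_0$ and that its score vanishes on $\mathcal S_0$. These are the normal equations of the narrow model, although the proof never needs to solve them.

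The argument relies on the invertibility of $G$ and on fixed dimension. It does not replace the high-dimensional results cited in Section 1.

## Supplement: Proofs

### S.1. Proof of Theorem 1

Limits are in probability. Relations between random quantities are asserted with probability tending to one, and only finitely many such events are intersected.

Write $\theta^*=(\beta_0^T,0^T)^T$ and $\|v\|_G^2=v^TGv$. Let $\widetilde\theta$ be the least squares estimator in the full model, and put

$$
s^2=\|Y-Z\widetilde\theta\|^2/n,\qquad r=\|\widetilde\theta-\theta^*\|_G .
$$

If $P$ is the orthogonal projection onto the column space of $Z$, then

$$
Z(\widetilde\theta-\theta^*)=P\varepsilon+U\delta/\sqrt n,\qquad ns^2=\|\varepsilon\|^2-\|P\varepsilon\|^2 .
$$

We have $E\|P\varepsilon\|^2\le d\sigma^2$ and $\|U\delta\|^2/n\le\|G\|\|\delta\|^2$. Together with the law of large numbers, these give

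$$
r=O_p(n^{-1/2}),\qquad s^2\to\sigma^2>0. \tag{6}
$$

By (C3), the norms $\|\cdot\|$ and $\|\cdot\|_G$ are equivalent up to factors $O_p(1)$. In particular, $\widetilde\theta-\theta^*\to0$.

*Step 1: one good point on the path.* Let $\widehat\theta=\widehat\theta_{\lambda_n}$, whose score is $g=G(\widetilde\theta-\widehat\theta)$. By (4), $\|g\|\le\sqrt M\lambda_n\to0$, so $\widehat\theta-\theta^*\to0$.

For $m\le K$, it follows that $\|\widehat\theta_m\|>a\lambda_n$, and hence $g_m=0$. For $m>K$, we have $\theta_m^*=0$, and $g_m^T\widehat\theta_m\ge0$ by (4). Therefore $g^T(\widehat\theta-\theta^*)\ge0$. Expanding the square $r^2$ now yields

$$
\|\widetilde\theta-\widehat\theta\|_G^2+\|\widehat\theta-\theta^*\|_G^2
=r^2-2g^T(\widehat\theta-\theta^*)\le r^2. \tag{7}
$$

Thus $\|g\|$ and $\|\widehat\theta-\theta^*\|$ are $O_p(n^{-1/2})$, and both are smaller than $\lambda_n$ by (C4). A nonzero block with $m>K$ would have $0<\|\widehat\theta_m\|<\lambda_n$. Then (4) would force $\|g_m\|=\lambda_n$, a contradiction. Hence $\mathrm{df}_{\lambda_n}\le p$.

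*Step 2: one BIC comparison.* By Pythagoras' theorem, $\|Y-Z\theta\|^2/n=s^2+\|\widetilde\theta-\theta\|_G^2$ for every $\theta$. Write $\widehat\theta_B=\widehat\theta_{\widehat\lambda_B}$. Compare $\widehat\lambda_B$ with $\lambda_n$ in (5), subtract $\log s^2$, and multiply by $n$. By Step 1 and $\log(1+x)\le x$,

$$
n\log\left(1+\frac{\|\widetilde\theta-\widehat\theta_B\|_G^2}{s^2}\right)+\mathrm{df}_{\widehat\lambda_B}\log n
\;\le\;\frac{nr^2}{s^2}+p\log n\;<\;(p+1)\log n, \tag{8}
$$

where the last inequality follows from (6). Both terms on the left are nonnegative, so each is less than $(p+1)\log n$. Since the degrees of freedom are an integer,

$$
\mathrm{df}_{\widehat\lambda_B}\le p,\qquad 
\|\widetilde\theta-\widehat\theta_B\|_G^2\le s^2\bigl(n^{(p+1)/n}-1\bigr)\to0 .
$$

The second bound gives $\widehat\theta_B-\theta^*\to0$, so every group of $\mathcal S_0$ is selected. These groups already use $p$ degrees of freedom, so the first bound allows no others. ∎

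### S.2. Proof of Corollary 3

Steps 1 and 2 use the distribution of $Y$ only through (6). It therefore suffices to check (C3) and (6) for the stacked data.

Let $G_h$ and $s_h^2$ be the normalized Gram matrix and the mean squared least squares residual of sample $h$, before weighting. After a permutation of columns, $G$ is block diagonal with blocks $(n_h/n)\widehat\sigma_h^{-2}G_h$. This gives (C3).

The estimator $\widetilde\theta$ consists of the two separate least squares estimators, whatever the weights. Applying (6) to each sample gives $r=O_p(n^{-1/2})$ and

$$
s^2=\sum_h\frac{n_h}{n}\,\frac{s_h^2}{\widehat\sigma_h^2}\to1 .
$$

Thus (6) holds with $\sigma^2=1$. ∎

### S.3. Variants of the Procedure

The same proof covers the following variants.

1. *Centering.* If $Y$ and the columns of $Z$ are centered, then $\varepsilon$ is replaced by $\varepsilon-\bar\varepsilon\mathbf 1$. Its projection onto the centered columns is unchanged, and its squared length falls by $n\bar\varepsilon^2=O_p(1)$. So (6) holds when the centered design satisfies (C3).

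2. *Weighted group norms.* Suppose that the penalty uses $(\theta_m^TA_m\theta_m)^{1/2}$, where the symmetric matrices $A_m$ have positive definite limits in probability. Reparametrize by $A_m^{1/2}\theta_m$. This preserves supports, $r$, $s^2$, and (C3). The first $K$ blocks of $\theta^*$ stay bounded away from zero, which is all that Steps 1 and 2 require of them.

3. *The penalty $\lambda p_\lambda$.* Section 2 of [1] writes the ROC objective with an extra factor $\lambda$. Stationarity then gives $\|g_m\|\le\lambda^2$, with equality when $0<\|\theta_m\|\le\lambda$. Step 1 applies if (C4) is strengthened to $\sqrt n\,\lambda_n^2\to\infty$. For an unrestricted search, take $\lambda_n=n^{-1/8}$.

4. *Approximate minimization.* If the minimum in (5) is not attained, choose any tuning parameter whose criterion is within $1/n$ of the infimum. This adds $1$ to the middle expression in (8), and the last inequality there remains valid.
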